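# The Limits of Quasi-criticality in a Minimal Network of Brain Dynamics: A Sharp Inhibition Threshold for Two-Population Mean-Field Motifs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much inhibition the quasi-critical picture of the generalized cortical branching model can tolerate. We study the fixed points of all physical mean-field motifs with one representative neuron of each type, allowing arbitrary in-degrees and hyperarcs. An explicit number $\bar T$, computed from the inhibitory-to-excitatory arcs and the inhibitory refractory period, decides the question. Every driven motif with these data has a unique fixed point if and only if $\bar T$ is at most the excitatory refractory period. At weak excitatory drive $p$, the largest susceptibility, optimized over the rest of the motif and the inhibitory drive, is of order $p^{-1/2}$ below this threshold, of order $p^{-2/3}$ at it, and infinite above it. In the first case we find the exact constant. With sufficiently many inhibitory arcs and hyperarcs, and freely chosen weights, a branch of the equation of state can approximate any smooth graph after rescaling. This gives arbitrarily many stable states, and critical points of every odd order $n\ge3$, at nonzero drive.

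## I. INTRODUCTION

Cortical tissue never stops receiving input. In a branching process, input removes the absorbing state and rounds the phase transition. The quasi-criticality hypothesis [1] builds on this fact: a driven network has no true critical point, and can at best approach a Widom line on which the susceptibility has a finite maximum.

Goetz *et al.* [2] extended this picture to networks with inhibition. They introduced the generalized cortical branching model (GCBM) and a dictionary that assigns a mean-field (MF) map to each network motif. For motifs with one or two neighbors of each type, they found directed percolation exponents and susceptibility peaks that drive and inhibition both lower. They also reported that adding one hyperarc, an inhibitory contact on another arc, mainly shifts the phase boundaries. Since the dictionary applies to motifs of any size, it is natural to ask how far up the hierarchy these conclusions survive.

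Related models suggest that they fail somewhere. Multiple equilibria are classical in the Wilson–Cowan equations [3], for which a necessary and sufficient condition is known [4]. Tricritical points occur in excitatory–inhibitory contact processes [5], Greenberg–Hastings automata [6], and the stochastic Wilson–Cowan model [7]. Higher multistability has been obtained in spreading models with polynomial feedback [8] and in threshold networks [9]. These results do not locate the failure in the GCBM, whose response functions are generated by counting unreliable signals and form a family with an unbounded number of parameters.

This paper gives two results. The first is an exact threshold for the inhibitory-to-excitatory (I→E) coupling. A local expansion shows where a tricritical point can appear. We prove that no fold or cusp of the driven fixed points occurs at weaker coupling, at any activity level and for any choice of the other arcs and hyperarcs. The proof rests on an inequality for sums of Bernoulli variables, which also gives the best possible susceptibility at weak drive. The second result shows that, for large motifs with hyperarcs, the local shape of the equation of state is essentially unconstrained.

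Both results concern fixed points and their static response in MF motifs with one representative neuron of each type. Oscillatory attractors and many-body fluctuations are outside their scope.

Section II recalls the MF maps. Section III states the threshold theorem and proves its upper bounds, and Section IV constructs motifs that attain them. Section V treats hyperarcs, and Section VI discusses the implications. Appendix A lists the notation, and the other appendices prove three technical lemmas.

## II. MEAN-FIELD MAPS OF THE GCBM

### A. Motifs and dynamical maps

Let $x_m(t)$ and $y_n(t)$ be the probabilities that the excitatory and inhibitory neurons are in states $m$ and $n$. State 0 is quiescent, state 1 is active, and the refractory periods are integers $\tau_e,\tau_i\ge1$. The MF map is

$$x_1(t+1)=x_0(t)\,F(x_1(t),y_1(t)),\qquad y_1(t+1)=y_0(t)\,G(x_1(t),y_1(t)).\tag{1}$$

Here $x_m(t+1)=x_{m-1}(t)$ for $2\le m\le\tau_e$ and $x_0=1-\sum_{m\ge1}x_m$, and likewise for $y$.

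Equation (16) and the substitution rule of Ref. [2] can be written as

$$F(x,y)=P(X>Y).\tag{2}$$

The counts $X$ and $Y$ are independent sums of independent Bernoulli variables. The terms of $Y$ have means $Q_\nu y$, where the $Q_\nu$ are the I→E transmission probabilities. The terms of $X$ have means

$$\pi_0=p_e\,w_0(y),\qquad \pi_\mu=P_\mu\,x\,w_\mu(y)\quad(\mu\ge1).$$

Here $p_e$ is the excitatory drive and the $P_\mu$ are the E→E transmission probabilities. The product $w_\mu(y)$ has one factor $1-Hy$ for each hyperarc, of transmission probability $H$, that ends on channel $\mu$. The function $G$ is defined in the same way from the inhibitory drive $p_i$ and the E→I and I→I arcs, without hyperarcs.

We take Eq. (2) as the definition of the map. It treats all contacts as independent. In our constructions each contact may come from a different neighbor, so Eq. (2) also equals the direct average over independent neighbors.

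All motifs in this paper are *physical*: their transmission probabilities are arbitrary numbers in $[0,1]$, and $p_e,p_i\in[0,1)$. The branching parameters are $\kappa_{ee}=\sum P_\mu$ and $\kappa_{ie}=\sum Q_\nu$. Varying one of them means scaling the corresponding probabilities by a common factor.

### B. Fixed points and susceptibility

At a fixed point, $x=x_1$ and $y=y_1$ satisfy

$$\frac{x}{1-\tau_ex}=F(x,y),\qquad\frac{y}{1-\tau_iy}=G(x,y).\tag{3}$$

In particular $x\le F$, $x\le1/(\tau_e+1)$, and $y\le\bar y:=1/(\tau_i+1)$.

Both $F$ and $G$ are nondecreasing in $x$ and in their drive, and nonincreasing in $y$. The second equation therefore has a unique solution $y=\eta(x)$, which is analytic and nondecreasing in $x$ and $p_i$. The fixed points are the zeros of

$$\Phi(x)=\frac{x}{1-\tau_ex}-F(x,\eta(x)).\tag{4}$$

As in the construction of the Widom line, we evaluate the susceptibility at finite drive:

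$$\chi=\frac{\partial x}{\partial p_e}=\frac{F_p}{\Phi'(x)},\qquad F_p:=\frac{\partial F}{\partial p_e}.$$

For a common drive $p_e=p_i=p_s$, the numerator acquires the term $F_y\,\partial\eta/\partial p_i\le0$. Wherever $\Phi'>0$, an upper bound on $\chi$ is thus also an upper bound on $\partial x/\partial p_s$.

Without drive, $F(x,\eta(x))=\kappa_{ee}x+O(x^2)$ and $F\le\langle X\rangle\le\kappa_{ee}x$. Hence

$$\Phi=(1-\kappa_{ee})x+C_2x^2+O(x^3),\qquad C_2\ge\tau_e.$$

The branches that meet at $\kappa_{ee}=1$ therefore have the exponents $\beta=\gamma=\gamma'=1$ in every motif. This conclusion of Ref. [2] needs no restriction on the motif.

For odd $n\ge3$, a *driven critical point of order $n$* is a fixed point with $x,p_e,\kappa_{ee}>0$ at which

$$\Phi=\Phi'=\dots=\Phi^{(n-1)}=0<\Phi^{(n)},$$

and whose continuation in $\kappa_{ee}$ is physical and linearly stable on both sides of the critical value $\kappa_c$. The derivatives of $\Phi$ in $\kappa_{ee}$ and $p_e$ are negative. Thus $\chi$ diverges as $|\kappa_{ee}-\kappa_c|^{-(n-1)/n}$, and at $\kappa_c$ the activity responds to a change $\Delta p_e$ as $|\Delta p_e|^{1/n}$. The case $n=3$ has the critical isotherm of the MF Ising model.

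### C. Stability

At a fixed point, set $a=x_0F_x$, $b=-x_0F_y$, $c=y_0G_x$, and $d=-y_0G_y$. Appendix B proves the following criterion.

**Lemma 1.** *Given $\tau_e,\tau_i$ and $G_0\in[0,1)$, there is $\delta>0$ with the following property. A fixed point at which $F$, $|a-1|$, $bc$, $d$, and $|G-G_0|$ are all less than $\delta$ is linearly stable if $\Phi'>0$ and unstable if $\Phi'<0$. If there are no E→I or I→I arcs, it suffices that $F$ and $|a-1|$ be less than a constant depending only on $\tau_e$.*

## III. THE INHIBITION THRESHOLD

### A. Statement

Define

$$q(y)=\prod_\nu(1-Q_\nu y),\qquad R(y)=\sum_\nu\frac{Q_\nu y}{1-Q_\nu y},\qquad T(y)=\frac{(R(y)-1)_+}{2q(y)}.\tag{5}$$

Thus $q=P(Y=0)$ and $R=P(Y=1)/P(Y=0)$. The function $T$ is nondecreasing in $y$ and in each $Q_\nu$. Write $\bar q=q(\bar y)$ and $\bar T=T(\bar y)$.

Fix $\tau_e$, $\tau_i$, and the $Q_\nu$. Let $\mathcal M$ be the class of all physical motifs with these data. Their E→E, E→I, and I→I arcs, their hyperarcs, and $p_i$ are arbitrary. Let $\chi^*(p)$ be the supremum of $\chi$ over the linearly stable fixed points of motifs in $\mathcal M$ with $p_e=p$.

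**Theorem 1.**

(a) *If $\bar T\le\tau_e$, every motif in $\mathcal M$ with $p_e>0$ has exactly one fixed point. It depends analytically on the drives and transmission probabilities.*

(b) *If $\bar T<\tau_e$, this fixed point satisfies $\chi\le1/\big(2\sqrt{(\tau_e-\bar T)p_e}\,\big)$. As $p\to0$,*

$$\chi^*(p)=\frac{1+o(1)}{2\sqrt{\Lambda p}},\qquad\Lambda=\min\Big\{\tau_e,\ \frac{\tau_e-\bar T}{\bar q}\Big\}.\tag{6}$$

(c) *If $\bar T=\tau_e$, then $p^{2/3}\chi^*(p)$ lies between two positive constants for small $p$.*

(d) *If $\bar T>\tau_e$, then for every sufficiently small $p>0$ some hyperarc-free motif in $\mathcal M$ has several fixed points at $p_e=p$, and $\chi^*(p)=\infty$.*

(e) *Suppose that, as $\kappa_{ie}$ is varied, $\bar T=\tau_e$ at an interior point $\kappa_{ie}^*$ of its physical range. For every $\kappa_{ie}>\kappa_{ie}^*$ sufficiently close to $\kappa_{ie}^*$, some hyperarc-free motif has a driven critical point of order 3.*

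### B. An inequality for the probability of activation

Regard $F$ as a function of the means $\pi_\mu$, and put

$$DF=\sum_{\mu\ge0}\pi_\mu\frac{\partial F}{\partial\pi_\mu}=xF_x+p_eF_p.$$

The excess $DF-F$ measures how far the response to excitation is superlinear.

**Lemma 2.** *Let $X$ and $Y$ be independent finite sums of independent Bernoulli variables with means less than one. With $F$, $q$, and $T$ as above,*

$$E:=TF^2-(DF-F)\ge0.\tag{7}$$

*If $T>0$, then also*

$$E\ge q\,P(X\ge3)\qquad\text{and}\qquad E\ge\tfrac1{11}\,q\min(T,1)\,F^3.\tag{8}$$

*Proof.* Write $A_n=P(X=n)$, $q_n=P(Y=n)$, and $Z_j=P(X-Y=j)$, so that $F=\sum_{j\ge1}Z_j$. The ratio $A_n/A_0$ is the elementary symmetric polynomial $e_n$ of the odds $\pi_\mu/(1-\pi_\mu)$, and similarly for $q_n/q_0$. The elementary inequality $ne_n\le e_1e_{n-1}$ gives

$$nA_0A_n\le A_1A_{n-1},\qquad nq_n\le Rq_{n-1}.\tag{9}$$

The term $\pi_\mu\,\partial F/\partial\pi_\mu$ is the probability that channel $\mu$ is active and $X-Y=1$. This is the Margulis–Russo formula. Summing over $\mu$ and using Eq. (9),

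$$DF=\sum_{m\ge0}(m+1)A_{m+1}q_m\le Z_1+R\sum_{m\ge1}A_{m+1}q_{m-1}=Z_1+RZ_2.$$

Therefore

$$DF-F\le(R-1)Z_2-P(X-Y\ge3).\tag{10}$$

This proves the lemma if $R\le1$.

Suppose now that $R>1$, so that $q_1>q_0=q$ and $q<1/2$. The first inequality in Eq. (9) gives

$$2A_0Z_2=\sum_{n\ge2}2A_0A_nq_{n-2}\le A_1Z_1.$$

For every $n\ge1$ we have $P(Y<n)+q_{n-1}\ge2q$. Multiplying by $A_n$ and summing gives $2q(1-A_0)\le F+Z_1$. We also have $qA_1\le Z_1-q_1A_2$ and $Z_2\le F-Z_1$. These four bounds yield

$$\begin{aligned}2qZ_2&=2qA_0Z_2+2q(1-A_0)Z_2\\&\le(Z_1-q_1A_2)Z_1+(F+Z_1)(F-Z_1)\\&=F^2-q_1A_2Z_1.\end{aligned}$$

Since $R-1=2qT$, Eq. (10) becomes

$$E\ge T(F^2-2qZ_2)+qP(X\ge3)\ge Tq_1A_2Z_1+qP(X\ge3).\tag{11}$$

Only the cubic bound remains. If $Z_2\le F^2/2$, the first inequality in Eq. (11) gives $E\ge TF^2/2$. If $P(X\ge3)\ge F^2/4$, the second gives $E\ge qF^2/4$. If neither holds, then $P(X\ge2)\ge Z_2$ implies $A_2>F^2/4$. Moreover,

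$$F\le q_0A_1+(q_0+q_1)A_2+P(X\ge3)\le2Z_1+F/4.$$

Hence $Z_1\ge3F/8$ and $E\ge\frac3{32}TqF^3$. ∎

### C. Motifs at or below the threshold

At a fixed point, $x/(1-\tau_ex)^2=F+\tau_eF^2$. Since $F_y\eta'\le0$,

$$x\Phi'\ge F+\tau_eF^2-xF_x=(\tau_e-T(y))F^2+E+p_eF_p.\tag{12}$$

Let $X^-$ be $X$ without the drive term. Then $F_p=w_0(y)P(X^-=Y)$. Using $F\ge qP(X\ge1)$, we obtain

$$0<F_p\le\min\{1,\ q+F/q\}.\tag{13}$$

*Proof of (a).* Since $T(y)\le\bar T\le\tau_e$, Eq. (12) shows that $\Phi'>0$ at every zero. Also $\Phi(0)<0$ and $\Phi(1/(\tau_e+1))=1-F>0$. There is therefore exactly one zero, and it is analytic by the implicit function theorem.

*Upper bounds in (b).* From Eq. (12), $x\le F$, and the arithmetic–geometric mean inequality,

$$\chi\le\frac{F\,F_p}{(\tau_e-T(y))F^2+p_eF_p}\le\frac12\sqrt{\frac{F_p}{(\tau_e-T(y))\,p_e}}.\tag{14}$$

With $F_p\le1$ and $T(y)\le\bar T$, this proves the first bound.

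If $F\ge p_e^{1/4}$, the middle expression is $O(p_e^{-1/4})$. Otherwise Eq. (13) gives $F_p\le q(y)(1+O(p_e^{1/4}))$. Both estimates are uniform over $\mathcal M$. For the upper bound in Eq. (6), it thus suffices to show that $(\tau_e-T)/q$ attains its minimum over $[0,\bar y]$ at an endpoint.

This is trivial if all $Q_\nu$ vanish. Otherwise, in the increasing variable $U=1/q$, the function equals $\tau_eU-\frac12(R-1)_+U^2$. Put $S_j=\sum_\nu[Q_\nu y/(1-Q_\nu y)]^j$. Then

$$y\frac{dS_j}{dy}=j(S_j+S_{j+1}),\qquad y\frac{d\log U}{dy}=S_1=R.$$

Where $R>1$, the derivative of $(R-1)U^2$ in $U$ is therefore $U(2R-1+S_2/S_1)$. It is positive. It is also increasing, because $S_1S_3\ge S_2^2$ makes $S_2/S_1$ increasing. Hence $(\tau_e-T)/q$ is concave in $U$, and its minimum is at an endpoint.

*Upper bound in (c).* If $T(y)\le\tau_e/2$, the first term on the right of Eq. (12) is at least $F^3/2$. Otherwise $T(y)>1/2$, and Eq. (8) gives $E\ge\bar qF^3/22$. In both cases,

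$$\chi\le\frac{F}{\bar qF^3/22+p_e}\le\Big(\frac{22}{\bar q}\Big)^{1/3}p_e^{-2/3}.$$

## IV. EXAMPLE MOTIFS THAT ATTAIN THE BOUNDS

None of the motifs in this section has hyperarcs. Except in the final remark, none has E→I or I→I arcs, so the last sentence of Lemma 1 applies. We write $p=p_e$.

### A. Silent and saturated inhibition

First take one E→E arc with $P_1=1$, and $p_i=0$. Then $y=0$ and $F=p+(1-p)x$. As $p\to0$, the fixed point has $x\sim\sqrt{p/\tau_e}$ and $\chi\sim1/(2\sqrt{\tau_ep})$, and it is stable by Lemma 1. This completes (b) when $\Lambda=\tau_e$. From now on we may assume that $\bar T>0$.

Next take $k$ equal E→E arcs of probability $\kappa_{ee}/k$, and let $k\to\infty$ and $p_i\to1$. Then $\eta=p_i/(1+\tau_ip_i)\to\bar y$. Since $Y$ is bounded, $1-F$ is a finite combination of binomial probabilities. Therefore $\Phi$ converges, locally uniformly with all derivatives in $(x,\kappa_{ee},p)$, to

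$$\Phi_\infty=\frac{x}{1-\tau_ex}-P\big(\mathrm{Poisson}(\kappa_{ee}x)+\mathrm{Bernoulli}(p)>Y\big),$$

where $Y$ is evaluated at $\bar y$. With $v=\bar q\kappa_{ee}$, this analytic function has the expansion

$$\Phi_\infty=-\bar qp+(1-v)x+(\tau_e-\bar Tv^2)x^2+Cx^3+O(x^4+px),\tag{15}$$

where $C$ depends analytically on $v$ and $\kappa_{ie}$.

Each solution constructed below is nondegenerate. It therefore persists for sufficiently large finite $k$ and for $p_i<1$ sufficiently close to one. Each also has $x$ and $p$ small and $v$ near one, so $F$ and $|a-1|$ are small.

*Lower bound in (b).* Take $v=1$. There is a simple zero $x\sim\sqrt{\bar qp/(\tau_e-\bar T)}$ with $\Phi_\infty'>0$. Since $F_p\to\bar q$, it has

$$\chi\sim\frac12\sqrt{\frac{\bar q}{(\tau_e-\bar T)p}}.$$

### B. At and above the threshold

We first show that $C>0$ when $\bar T=\tau_e$ and $v=1$. Apply the first bound in Eq. (8) with $p=0$ and $y=\bar y$, and let $k\to\infty$. This gives

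$$x\Phi_\infty'-\Phi_\infty\ge\tau_e\Big[\Big(\frac{x}{1-\tau_ex}\Big)^2-F^2\Big]+\bar q\,e^{-x/\bar q}\,\frac{(x/\bar q)^3}{6}.$$

The left side is $2Cx^3+O(x^4)$. The bracket is $O(x^4)$ because $\Phi_\infty=O(x^3)$. Hence $C\ge1/(12\bar q^2)$. What follows is the standard unfolding of a tricritical point [10].

*Lower bound in (c).* For $v=1$ there is a simple zero $x\sim(\bar qp/C)^{1/3}$ with $\Phi_\infty'>0$. It has $\chi\sim\frac13(\bar q/C)^{1/3}p^{-2/3}$.

*Proof of (d).* Put $x=\sqrt p\,\xi$ and $v=1-\sqrt p\,\omega$. As $p\to0$, with all derivatives in $(\xi,\omega)$,

$$\Phi_\infty/p\to-\bar q+\omega\xi-(\bar T-\tau_e)\xi^2.$$

The limit has a nondegenerate fold at $\xi=\sqrt{\bar q/(\bar T-\tau_e)}$ and $\omega=2\sqrt{\bar q(\bar T-\tau_e)}$. For each small $p$, some finite motif therefore has a fold. On one side of it there are two fixed points. The lower one is stable, and its value of $\Phi'$ decreases to zero at the fold. Since $F_p>0$ there, $\chi\to\infty$.

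*Proof of (e).* Use $\vartheta=\bar T-\tau_e$ as a local parameter in place of $\kappa_{ie}$. Consider the equations $\Phi_\infty=\Phi_\infty'=\Phi_\infty''=0$. They hold at $(p,v,x,\vartheta)=(0,1,0,0)$. Their Jacobian in $(p,v,x)$ is triangular there, with diagonal $(-\bar q,-1,6C)$. They consequently have an analytic solution with $p,\ v-1,\ x=O(\vartheta)$.

The three equations give, in turn,

$$p=O(\vartheta^2),\qquad v-1=O(\vartheta^2),\qquad x=\frac{\vartheta}{3C}+O(\vartheta^2).$$

Taylor expansion about this triple zero gives $-\bar qp=\Phi_\infty(0)=-(C+o(1))x^3$. Thus $x$ and $p$ are positive for small $\vartheta>0$. The solution persists in a finite motif, with $\Phi'''>0$. The neighboring fixed points obtained by varying $\kappa_{ee}$ have $\Phi'>0$ and are stable by Lemma 1. This completes the proof of Theorem 1. ∎

### C. Location of the threshold

Both $R(\bar y)$ and $-\log\bar q$ lie between $\kappa_{ie}/(\tau_i+1)$ and $\kappa_{ie}/\tau_i$. Let $\lambda>1$ solve $(\lambda-1)e^\lambda=2\tau_e$. For every I→E weight profile,

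$$\kappa_{ie}\le\tau_i\lambda\ \Rightarrow\ \bar T\le\tau_e,\qquad\kappa_{ie}>(\tau_i+1)\lambda\ \Rightarrow\ \bar T>\tau_e.\tag{16}$$

The threshold grows linearly in $\tau_i$ but only logarithmically in $\tau_e$.

The exponential profile of Ref. [2], with bias $B=0.5$, forces $\kappa_{ie}<1/(1-e^{-1/2})<2.55$. Since $\lambda>1.46$, parts (a) and (b) hold for that profile at every in-degree and every $\tau_e$, provided $\tau_i\ge2$.

Equal weights cross the threshold quickly. For $\tau_e=\tau_i=2$, any three I→E arcs give $\bar T\le27/32$. Four arcs of probability one give $\bar T=81/32>2$. At these refractory periods, four is therefore the least number of I→E arcs that permits a driven critical point.

Finally, the threshold for uniqueness is unchanged if a common drive $p_i=p_e$ is imposed. Use $M$ E→I arcs of probability one, so that $G=1-(1-p)(1-x)^M$. As $M\to\infty$, $\eta\to\bar y$ with all derivatives on compact subsets of $x>0$, and the fold in (d) persists. We make no stability claim for this variant.

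## V. HOW HYPERARCS AFFECT THE EQUATION OF STATE

### A. Statement

The *equation of state* gives $\kappa_{ee}$ as a function of the fixed-point activity $x$. Below the threshold it is strictly increasing under drive. For large motifs it can have any local shape.

**Theorem 2.** *Fix $\tau_e,\tau_i\ge1$ and a common drive $p_e=p_i=p\in(0,1)$. Let $m\ge1$, $W\in C^m[1,2]$, and $\epsilon>0$. There exist a physical motif with hyperarcs, constants $\hat x,\hat\kappa,t>0$, and an analytic function $\widetilde W$ with $\|\widetilde W-W\|_{C^m}<\epsilon$ such that the following holds. For $u\in[1,2]$, there is a fixed point with $x=\hat xu$ exactly when*

$$\kappa_{ee}=\hat\kappa\,\big(1+t\,\widetilde W(u)\big).\tag{17}$$

*These values of $\kappa_{ee}$ are physical. The fixed point is linearly stable where $\widetilde W'(u)>0$ and unstable where $\widetilde W'(u)<0$.*

**Corollary.** *For all such $\tau_e,\tau_i,p$, there are physical motifs with arbitrarily many coexisting stable fixed points. There are also physical motifs with a driven critical point of any prescribed odd order $n\ge3$.*

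The construction uses very large in-degrees and low activity. It also uses hyperarcs on the spontaneous excitatory channel, which is interaction (h) of Ref. [2]. The inhibitory neuron receives the full drive.

### B. A scaling limit

Give the inhibitory neuron one E→I arc of probability one and no I→I arcs. Then $G=p+(1-p)x$, and

$$\eta(x)=y_p+gx+O(x^2),\qquad y_p=\frac{p}{1+\tau_ip},\qquad g=\frac{1-p}{(1+\tau_ip)^2}.$$

Many I→E arcs make the excitatory response superlinear. Its limiting form is the Bessel function

$$\psi(s)=\sum_{n\ge1}\frac{s^n}{n!\,(n-1)!}=\sqrt s\,I_1(2\sqrt s).$$

Hyperarcs multiply its argument by a positive mixture of decaying exponentials.

**Lemma 3.** *Let $f(\zeta)=\sum_{j=1}^J\alpha_je^{-r_j\zeta}$, with fixed $r_j>0$ and with $\alpha$ in a compact subset of $(0,\infty)^J$. There is a sequence of motifs and scales $\ell\to0$ for which*

$$\ell^{-1}F(\ell\xi,\ y_p+g\ell\zeta)\to\psi\big(\xi f(\zeta)\big).\tag{18}$$

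*Only the E→E probabilities depend on $\alpha$. Each is proportional to one $\alpha_j$ and is at most $1/2$ on the given compact set. The convergence is locally uniform for complex $(\xi,\zeta,\alpha)$.*

A mixture equal to $h(\xi):=\psi^{-1}(\xi)/\xi$ would cancel the superlinearity exactly and produce a continuum of fixed points. The key fact is that $h$ is such a mixture, with positive weight on every decay rate. It can therefore be perturbed with either sign.

**Lemma 4.** *There is a continuous function $\rho>0$ on $(0,\infty)$ such that $h(\xi)=\int_0^\infty e^{-r\xi}\rho(r)\,dr$ for all $\xi>0$.*

Lemmas 3 and 4 are proved in Appendices C and D.

### C. Proof of Theorem 2

*Choice of interval.* Take $\delta$ from Lemma 1 with $G_0=p$. Near zero, $h(\xi)=1-\xi/2+O(\xi^2)$. Choose $\xi_0>0$ so small that, on $I=[\xi_0,2\xi_0]$ and with $s=\psi^{-1}(\xi)$,

$$\Big|\frac{s\psi'(s)}{\psi(s)}-1\Big|<\frac\delta2,\qquad\frac{2s\psi'(s)}{g}<\frac\delta2,\qquad\Big|\frac{h'}{h}\Big|<1.\tag{19}$$

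We identify $\xi=\xi_0u$ and take $C^m$ norms in the variable $u$.

*Choice of mixture.* Let $\mathcal L\varphi$ denote the Laplace transform of a continuous function $\varphi$ with compact support in $(0,\infty)$. These transforms are dense in $C^m(I)$. Indeed, they approximate each $e^{-r\xi}$ with $r>0$, and the span of $e^{-\xi},e^{-2\xi},\dots$ is dense by the Weierstrass theorem.

Choose $\varphi$ with $\|\mathcal L\varphi/h+W\|_{C^m}<\epsilon/4$. For small $t>0$, the density $\rho+t\varphi$ is positive. Its transform $f_t=h+t\mathcal L\varphi$ satisfies

$$\frac{h/f_t-1}{t}=-\frac{\mathcal L\varphi}{h+t\mathcal L\varphi}\longrightarrow-\frac{\mathcal L\varphi}{h}\quad\text{in }C^m\text{ as }t\to0.$$

Fix $t$ small. Truncate the integral that defines $f_t$ and replace it by a fine Riemann sum. This gives a finite positive mixture $f$ that satisfies, on $I$,

$$\Big\|\frac{h/f-1}{t}-W\Big\|_{C^m}<\frac\epsilon2,\qquad\Big|\frac{f'}{f}\Big|<2,\qquad\frac12<\frac hf<\frac32.\tag{20}$$

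*Choice of motif.* Apply Lemma 3 to $f$. Let $\hat\kappa$ be the resulting value of $\kappa_{ee}$, and multiply all E→E probabilities by $\theta\in(0,2)$. Then

$$\ell^{-1}\Phi(\ell\xi)\to\xi-\psi\big(\theta\xi f(\xi)\big)$$

with all derivatives. The limit vanishes at $\theta=h/f$ and has a negative $\theta$-derivative. By the implicit function theorem, the finite motifs have analytic solutions $\theta(\xi)$ that converge to $h/f$ in $C^m(I)$. These are the only physical solutions, since $F$ is strictly increasing in $\theta$. Far enough along the sequence, Eq. (17) holds with $\hat x=\ell\xi_0$ and $\widetilde W=(\theta-1)/t$.

*Stability.* Along this branch, $d=0$, $c\le1$, $F\to0$, and $G\to p$. Differentiating Eq. (18) gives, uniformly on $I$,

$$a\to\frac{s\psi'(s)}{\psi(s)},\qquad b\to-\frac{s\psi'(s)}{g}\,\frac{f'}{f}.$$

By Eqs. (19) and (20), Lemma 1 applies far enough along the sequence. ∎

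### D. Proof of the corollary

Take $W(u)=-\cos(2\pi Lu)$ with $L$ a positive integer, $m=1$, and $\epsilon=1/2$. Then $\widetilde W$ has at least $L$ zeros with positive slope. They give $L$ stable fixed points at $\kappa_{ee}=\hat\kappa$.

For the second claim, take $m=n$, $\epsilon=1/2$, and the family

$$W_{\mathbf c}(u)=(u-\tfrac32)^n+\sum_{j=1}^{n-1}\frac{c_j}{j!}(u-\tfrac32)^j,\qquad\mathbf c\in[-1,1]^{n-1}.$$

In the preceding proof, $\varphi$ can be chosen affine in $\mathbf c$. By compactness, the same $t$, the same Riemann nodes, and the same hypergraph serve for every $\mathbf c$. The weights $\alpha$ are then affine in $\mathbf c$.

The vector $\mathbf J(\mathbf c)$ of the first $n-1$ derivatives of $\widetilde W_{\mathbf c}$ at $3/2$ is continuous, and it differs from $\mathbf c$ by less than $1/2$ in each coordinate. Brouwer's theorem, applied to $\mathbf c\mapsto\mathbf c-\mathbf J(\mathbf c)$, gives a point with $\mathbf J=0$. The $n$th derivative there exceeds $n!-1/2$. Since $n$ is odd, $\widetilde W'>0$ on both sides of $3/2$, so the neighboring fixed points are stable. Since $\partial\Phi/\partial\kappa_{ee}<0$, this is a driven critical point of order $n$. ∎

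## VI. DISCUSSION

For two-population motifs, the conclusions of Ref. [2] extend to different degrees.

The directed percolation exponents at zero drive hold for every motif. They therefore give no information about whether a driven motif is quasi-critical.

The absence of singularities of the driven fixed point holds throughout $\mathcal M$ exactly when $\bar T\le\tau_e$. The mechanism of failure is simple. Once a neuron is more likely to receive one inhibitory signal than none, coincident excitatory signals become disproportionately effective. Lemma 2 shows that this effect never exceeds $TF^2$, while refractoriness opposes it with $\tau_eF^2$.

The lowering of the susceptibility peak by inhibition fails earlier. Every purely excitatory motif obeys $\chi\le1/(2\sqrt{\tau_ep_e})$. By Theorem 1, some motif in $\mathcal M$ exceeds this bound at weak drive as soon as $\bar T>\tau_e(1-\bar q)$, provided the inhibitory drive may be chosen separately.

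Two questions remain open. We have not shown that hyperarcs are necessary for Theorem 2, and we do not know whether the number of fixed points is uniformly bounded without them. It also remains to determine whether the many-body GCBM has a threshold corresponding to Eq. (16).

## APPENDIX A: NOTATION

| Symbol | Meaning |
|---|---|
| $\tau_e,\tau_i$ | Refractory periods |
| $F,G$ | Probabilities of activation |
| $X,Y$ | Numbers of excitatory and inhibitory signals |
| $P_\mu,Q_\nu$ | E→E and I→E transmission probabilities |
| $p_e,p_i$ | External drives |
| $\bar y$ | Upper bound $1/(\tau_i+1)$ on stationary inhibitory activity |
| $\eta,\Phi$ | Inhibitory nullcline and fixed-point function |
| $q,R,T$ | Statistics of inhibition, Eq. (5) |
| $\chi,\chi^*$ | Susceptibility and its supremum over $\mathcal M$ |
| $\psi,h$ | Limiting response and the mixture that cancels it |

## APPENDIX B: PROOF OF THE STABILITY CRITERION

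Linearizing Eq. (1) gives the characteristic polynomial

$$\Delta(z)=\Delta_e(z)\Delta_i(z)+bc\,z^{\tau_e+\tau_i-2},$$

where

$$\Delta_e=z^{\tau_e}-az^{\tau_e-1}+F\sum_{m=0}^{\tau_e-1}z^m,\qquad\Delta_i=z^{\tau_i}+dz^{\tau_i-1}+G\sum_{n=0}^{\tau_i-1}z^n.$$

At a fixed point, $1/x_0=1+\tau_eF$ and $\eta'=c/(1+d+\tau_iG)$. It follows that

$$\Delta(1)=x_0\,(1+d+\tau_iG)\,\Phi'.\tag{B1}$$

If $d=0$ and $G<1$, all roots of $\Delta_i$ lie in the open unit disk. Indeed, a root of $(z-1)\Delta_i$ with $|z|\ge1$ satisfies $1=(1-G)z^{-1}+Gz^{-\tau_i-1}$. This forces $z=1$, and $\Delta_i(1)>0$.

At $F=bc=d=0$, $a=1$, and $G=G_0$, the polynomial $\Delta$ therefore has a simple root at one and all other roots in the open disk. For nearby real coefficients, the exceptional root stays real and near one, and the others stay in the disk. The exceptional root is less than one if $\Delta(1)>0$ and greater than one if $\Delta(1)<0$. Equation (B1) now gives the first claim of Lemma 1.

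Without E→I and I→I arcs, $c=d=0$ and $G=p_i<1$. Then $\Delta=\Delta_e\Delta_i$, and the perturbation argument is needed only for $\Delta_e$. ∎

## APPENDIX C: PROOF OF THE SCALING LIMIT

Take $K$ I→E arcs of probability one, and set

$$R_K=\frac{Ky_p}{1-y_p},\qquad\ell=\frac{(1-y_p)^K}{R_K},\qquad n_j=\Big\lceil\frac{r_j(1-y_p)}{g\ell}\Big\rceil.$$

All hyperarcs have probability one. Place $K$ of them on the spontaneous channel. For each $j$, take $N$ E→E arcs, each carrying $n_j$ hyperarcs and having transmission probability

$$P_j=\frac{\alpha_j}{N\ell R_K(1-y_p)^{n_j}}.$$

Choose $N\ge K$ so large that every $P_j\le1/2$ on the given compact set.

Put $x=\ell\xi$ and $y=y_p+g\ell\zeta$, and let $K\to\infty$. All limits below are uniform on compact sets of complex $(\xi,\zeta,\alpha)$. Since $K\ell\to0$,

$$\Big(\frac{1-y}{1-y_p}\Big)^K\to1,\qquad\Big(\frac{1-y}{1-y_p}\Big)^{n_j}\to e^{-r_j\zeta}.$$

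Thus $R_K\pi_0\to0$, and an arc in group $j$ has $R_K\pi_\mu=\xi\alpha_j(e^{-r_j\zeta}+o(1))/N$.

Define the scaled odds $o_\mu=R_K\pi_\mu/(1-\pi_\mu)$ and put $s=\xi f(\zeta)$. Then $\max|o_\mu|\to0$, $\sum|o_\mu|$ is bounded by a constant $M$, and $\sum o_\mu\to s$. Consequently $\prod(1+zo_\mu)\to e^{zs}$ locally uniformly in $z$, and

$$e_n(o)\to\frac{s^n}{n!},\qquad|e_n(o)|\le\frac{M^n}{n!},\qquad\prod_\mu(1-\pi_\mu)\to1.$$

Expanding $F=\sum_nP(X=n)P(Y<n)$ gives the identity

$$\frac F\ell=\prod_\mu(1-\pi_\mu)\Big(\frac{1-y}{1-y_p}\Big)^K\sum_{n\ge1}e_n(o)\Big[R_K^{1-n}\sum_{m<n}\binom Km\Big(\frac y{1-y}\Big)^m\Big].$$

The bracket tends to $1/(n-1)!$. Once $R_K\ge1$ and $|Ky/(1-y)|\le2R_K$, its modulus is at most $\sum_m2^m/m!=e^2$. Dominated convergence gives Eq. (18). ∎

## APPENDIX D: LAPLACE REPRESENTATION OF $h$

The analogous statement for the Lambert function is known [11]. We use the conformal-mapping argument familiar from the theory of comb functions [12].

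The Bessel product formula gives $\psi(s)=s\prod_j(1+s/s_j)$, with $s_j>0$ and $\sum1/s_j<\infty$. On the upper half-plane $\mathbb H$, define

$$\Psi(s)=\log s+\sum_j\log(1+s/s_j),$$

using principal logarithms. Its derivative has negative imaginary part. Integrating the derivative along line segments shows that $\Psi$ is injective.

We claim that $\Psi(\mathbb H)$ contains the strip $\Sigma=\{0<\operatorname{Im}w<\pi\}$. The set $\Psi(\mathbb H)\cap\Sigma$ is open. It is nonempty, because it contains the images of points just above the positive axis. It remains to show that it is closed in $\Sigma$.

Suppose that $z_n\in\mathbb H$ and $\Psi(z_n)\to w\in\Sigma$. If $|s|$ is large and $\operatorname{Re}s\le0$, the first three terms of $\Psi$ already give $\operatorname{Im}\Psi>\pi$. If $\operatorname{Re}s>0$, then $|\psi(s)|\ge|s|$. The sequence $z_n$ is therefore bounded. Any limit point $z$ satisfies $\psi(z)=e^w\notin\mathbb R$. Hence $z\in\mathbb H$ and $\Psi(z)=w$, which proves the claim.

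It follows that $\xi\mapsto\Psi^{-1}(\log\xi)$ maps $\mathbb H$ analytically into $\mathbb H$. Since $\psi'>0$ on $(0,\infty)$ and $\Psi$ is injective, this map continues the real inverse $\psi^{-1}$.

We now use the following representation theorem [13, Theorem 6.2]. A nonnegative function on $(0,\infty)$ that has a finite limit at zero, and an analytic continuation to $\mathbb H$ with nonnegative imaginary part, has the form

$$c_0+c_1\xi+\int_{(0,\infty)}\frac{\xi}{\xi+t}\,\sigma(dt).$$

Here $c_0,c_1\ge0$, and $\sigma$ is a positive measure with $\int(1+t)^{-1}\sigma(dt)<\infty$.

For $\psi^{-1}$ we have $c_0=0$ because $\psi(0)=0$, and $c_1=0$ because $\psi$ grows superlinearly. Hence $\sigma\ne0$ and $h(\xi)=\int(\xi+t)^{-1}\sigma(dt)$. The function $\rho(r)=\int e^{-rt}\sigma(dt)$ is finite, continuous, and positive for $r>0$. Tonelli's theorem gives Lemma 4. ∎
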